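# Testing for Coefficient Randomness in Predictive Regressions of Unknown Form: How Many Predictors Hide a Persistent Coefficient?

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article asks how small a random slope can be and still be distinguished from a fixed nonlinear function of $p$ nearly integrated predictors. We determine the minimax detection rate for every $p$, both for stationary AR(1) coefficients and for I($d$) coefficients with $1/2<d\le1$. For a stationary coefficient the rate is always $T^{-3/4}$. For an I(1) coefficient there are seven regimes, running from $T^{-3/2}$ with one predictor to $T^{-3/4}$ with seven or more. For $p\ge4$, persistence improves the rate by a power of $T$ if and only if $p<8d-2$. The lower bounds hold for arbitrarily smooth regression functions, while the tests that attain them do not require continuity.

## 1 Introduction

Empirical work on stock return predictability often concludes that the slope on a persistent predictor moves over time. Formal tests start from the regression $y_t=(\beta+\omega s_t)x_{t-1}+\varepsilon_{y,t}$, with $x_t$ nearly integrated, and examine whether $\omega=0$. Georgiev et al. (2018) show that the LM test of Nyblom (1989) has nontrivial power at $\omega\asymp T^{-3/2}$ when $s_t$ is I(1). Nishi (2023) shows that a Wald test based on squared residuals has nontrivial power at $\omega\asymp T^{-3/4}$ when $s_t$ is I(0), and that neither test dominates the other. Judged by these rates, a persistent coefficient is far easier to detect than a stationary one.

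Both tests take the regression to be linear under the null. However, a slope that is a fixed function of a persistent variable also drifts. The stable relation $\beta x_{t-1}+\omega x_{t-1}^2$, for example, is the above model with the I(1) coefficient $s_t=x_{t-1}$. The slope may equally depend on other persistent variables, and there are many candidates: ten of the fourteen predictors in Nishi's application have estimated roots of 0.96 or more. How much of the advantage of persistence survives if the null allows a fixed function of $p$ such variables?

The confusion between instability and nonlinearity is well known (Koop and Potter, 2001; Carrasco, 2002; Granger, 2008). Vogt (2015) and Fu and Hong (2019) test the stability of a nonparametric regression whose regressors are stationary or locally stationary. With integrated regressors, Choi and Saikkonen (2010) and Wang and Phillips (2012) test null hypotheses in which the functional form is parametric. The latter paper already involves self-intersections of a scalar regressor. These results do not answer our question. The main difficulty arises for $p\ge3$, where the predictors are transient and the regression function cannot be consistently estimated at any point.

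We find the optimal rate in every dimension. It is $T^{-3/4}$ for a stationary coefficient. For an I(1) coefficient and $p=1,2,\dots,6$, and then $p\ge7$, it is
$$T^{-3/2},\quad T^{-3/2}(\log T)^{1/2},\quad T^{-5/4},\quad T^{-1},\quad T^{-5/6},\quad T^{-3/4}(\log T)^{-1/4},\quad T^{-3/4}.$$
Thus seven predictors remove the entire advantage of a unit root. Dimension two is familiar from recurrence, and dimension four from the intersections of Brownian paths (Dvoretzky et al., 1950). The third critical dimension, six, is statistical. For an I($d$) coefficient with $d\ge3/4$ it moves to $8d-2$.

Several ingredients are borrowed. Our tests use the splitting device of Nummelin (1978), which Karlsen and Tjøstheim (2001) applied to nonstationary estimation. As in Candès et al. (2018), knowledge of the law of the regressors replaces knowledge of the regression function. Our intersection estimates are Brownian versions of classical ones (Lawler and Limic, 2010, Chapter 10). The lower bounds use mixtures (Ingster and Suslina, 2003) and a second-order analogue of the translation criterion of Shepp (1965). Berger and Peres (2013) find transitions in the dimension for a different detection problem involving random walks.

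Section 2 sets up the model and treats the stationary coefficient. Section 3 gives the main result, for persistent coefficients. Section 4 allows for local-to-unity predictors with unknown parameters, and Section 5 concludes. Appendix A contains the proofs.

## 2 The Case of I(0) Random Coefficient

### 2.1 Model and assumptions

Let $x_t\in\mathbb R^p$, with $p$ fixed, and let $x_{1,t}$ be its first coordinate. We observe
$$y_t=f(x_{t-1})+\omega s_tx_{1,t-1}+\gamma'\Delta x_t+\sigma(x_{t-1})v_t,\qquad t=1,\dots,T, \tag{1}$$
together with $x_0,\dots,x_T$, and test $\mathrm H_0:\omega=0$. The term $\gamma'\Delta x_t$ produces the usual correlation between the disturbance and the innovations of the predictors.

**Assumption 1.**

(i) $x_0=0$ and $\Delta x_t$ is i.i.d. $N(0,I_p)$. The sequences $x$, $s$ and $v$ are mutually independent.

(ii) $v_t$ is i.i.d. with $\mathrm Ev_t=0$ and $\mathrm Ev_t^4\le3$.

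(iii) $f$ and $\sigma$ are measurable, $|f(z)-f(z')|\le L(1+|z-z'|)$, $0\le\sigma\le L$ and $|\gamma|\le L$.

Let $\Theta_L$ be the set of nuisance parameters $\vartheta=(f,\gamma,\sigma,\text{law of }v_t)$ allowed by Assumption 1.

For lower bounds we use much smaller sets. A *smooth class* $\Theta^\circ$ fixes $\gamma$, a constant $\sigma>0$, the law $v_t\sim N(0,1)$, an integer $r_0\ge1$ and a number $L_0>0$. Only $f$ varies. It has the form $f(z)=z_1\beta(z)$ with $\beta\in C^\infty$, and its partial derivatives of orders $1,\dots,r_0$ are bounded by $L_0$.

We call $\omega_T^*$ *the detection rate* if both of the following statements hold, where tests may be randomized.

(a) *Attainability.* For every $a_T\to\infty$ there are tests $\varphi_T$ such that, for every $L$,
$$\sup_{\vartheta\in\Theta_L}\mathrm E_{\vartheta,0}\varphi_T\to0,\qquad \inf_{\vartheta\in\Theta_L,\ \omega\ge a_T\omega_T^*}\mathrm E_{\vartheta,\omega}\varphi_T\to1 .$$

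(b) *Impossibility.* If $\omega_T=o(\omega_T^*)$, then for every smooth class and all tests $\varphi_T$,
$$\limsup_{T\to\infty}\ \inf_{\vartheta\in\Theta^\circ}\big(\mathrm E_{\vartheta,\omega_T}\varphi_T-\mathrm E_{\vartheta,0}\varphi_T\big)\le0 .$$

In this section the coefficient is stationary.

**Assumption 2.** $s_t$ is a stationary Gaussian AR(1) process with mean zero, variance one and fixed root $\rho$, where $0<|\rho|<1$.

**Remark 1.** We exclude $\rho=0$ because the null permits heteroskedasticity. With Gaussian $v_t$, a white noise coefficient merely replaces $\sigma(z)^2$ by $\sigma(z)^2+\omega^2z_1^2$.

### 2.2 The revisit test and its detection rate

The test compares responses observed when the predictors were in the same place. Approximate matches would leave a bias from $f$. We remove it by thinning the sample.

For $0\le i<\lfloor T/5\rfloor$, let block $i$ consist of the dates $5i+1,\dots,5i+5$. Let $Q_i$ be the half-open unit cube with integer vertices that contains $x_{5i}$, and let $\bar x_i$ be the first coordinate of its center. Draw independent variables $U_i$, uniform on $[0,1]$. Block $i$ is *marked* if
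$$x_{5i+1},\dots,x_{5i+5}\in Q_i\quad\text{and}\quad U_i\le\exp\Big(\tfrac12\sum_{k=1}^5|\Delta x_{5i+k}|^2-\tfrac{5p}2\Big).$$

Under the first condition the exponential is at most one, and it cancels the Gaussian density. Hence, given the past, a block is marked with probability $q=(2\pi e)^{-5p/2}$, and its five points are then independent and uniform on $Q_i$.

Let $\mathcal G$ be generated by all the marks and all the points $x_{5i}$. By the Markov property, given $\mathcal G$, the first four points of all marked blocks remain independent and uniform on their cubes. For a marked block put
$$Y_i=\sqrt T\,y_{5i+2}/\bar x_i,\qquad Y_i^*=\sqrt T\,y_{5i+4}/\bar x_i .$$
Under $\mathrm H_0$ and given $\mathcal G$, these variables are independent, and their laws depend only on the cube.

Fix $\delta\in(0,1/2)$. A *matching* is a set of disjoint pairs $a=(i,j)$, $i<j$, of marked blocks with $Q_i=Q_j$ and $|\bar x_i|\ge\delta\sqrt T$. Write $D_a=Y_j-Y_i$ and $D_a^*=Y_i^*-Y_i$. Given a $\mathcal G$-measurable matching and weight matrix $w$, the *revisit statistic* is
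$$\mathrm R_T=\frac{D'wD-\sum_aw_{aa}(D_a^*)^2}{\|w\|}. \tag{2}$$
Here $\|\cdot\|$ is the Frobenius norm, and $\mathrm R_T=0$ if the matching is empty. The test rejects when $\mathrm R_T>K$. Lemma A.6 bounds its size by $C_L\delta^{-4}K^{-2}$ for every $T$.

Under Assumption 2 we use all eligible pairs of the form $(2k,2k+1)$ and take $w=I$.

**Theorem 1.** *Under Assumptions 1 and 2, the detection rate is $T^{-3/4}$ for every $p$. It is attained by the revisit test, with $\delta\to0$ and $K\to\infty$ at suitable slow rates.*

The rate that Nishi (2023) obtains for the Wald test therefore cannot be improved in this model. It also remains attainable under nonlinearity and state-dependent heteroskedasticity in any dimension.

## 3 The Case of I($d$) Random Coefficient

We now replace Assumption 2 by the following condition.

**Assumption 3.** For some $d\in(1/2,1]$, $s_t$ is a fractional Brownian motion with Hurst index $H=d-1/2$. That is, it is centered and Gaussian, $s_0=0$, and $\mathrm E(s_t-s_u)^2=|t-u|^{2H}$.

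The case $d=1$ is the Gaussian random walk. For pairs $a=(i,j)$ and $b=(i',j')$ set
$$w_{ab}=\operatorname{Cov}(s_{5j+2}-s_{5i+2},\ s_{5j'+2}-s_{5i'+2}).$$
Among the matchings whose pairs all satisfy $j-i\ge1/\delta$, we use in (2) one that maximizes $\|w\|$.

**Theorem 2.** *Under Assumptions 1 and 3, the detection rate is the one in Table 1. It is attained by the revisit test, with $\delta\to0$ and $K\to\infty$ at suitable slow rates.*

**Table 1: Detection rate $\omega_T^*$ for an I($d$) coefficient, $1/2<d\le1$**

| Predictors | Persistence | $\omega_T^*$ |
|---|---|---|
| $p=1$ | all $d$ | $T^{-d-1/2}$ |
| $p=2$ | all $d$ | $T^{-d-1/2}(\log T)^{1/2}$ |
| $p=3$ | all $d$ | $T^{-d-1/4}$ |
| $p=4$ | $d>3/4$ | $T^{-d}(\log T)^{d-1}$ |
| $p=4$ | $d=3/4$ | $T^{-3/4}(\log T)^{-1/2}$ |
| $p=5$ | $d>7/8$ | $T^{-(4d+1)/6}$ |
| $p=5,6$ | $d=(p+2)/8$ | $T^{-3/4}(\log T)^{-1/4}$ |
| $p\ge4$ | $d<(p+2)/8$ | $T^{-3/4}$ |

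The table can be read informally through the loops of the predictor path. In a stretch of $\ell$ periods, the late part revisits the early part with probability of order $\phi(\ell)$, and it then supplies about $N(\ell)$ pairs. The longest loop in the sample has length of order $M_T$. Table 2 lists these quantities.

**Table 2: Loops of the predictor path, in order of magnitude**

| | $p=1$ | $p=2$ | $p=3$ | $p=4$ | $p\ge5$ |
|---|---|---|---|---|---|
| $\phi(\ell)$ | $1$ | $1$ | $1$ | $1/\log\ell$ | $\ell^{2-p/2}$ |
| $N(\ell)$ | $\ell$ | $\ell/\log\ell$ | $\ell^{1/2}$ | $\log\ell$ | $1$ |
| $M_T$ | $T$ | $T$ | $T$ | $T/\log T$ | $T^{2/(p-2)}$ |

One such stretch has signal-to-noise ratio $\omega^2T\ell^{2d-1}N(\ell)$, and the squares of these ratios add. For $p\ge4$, all stretches of length $\ell$ together contribute $\omega^4T^3\ell^{(8d-2-p)/2}$, up to a logarithm. The longest loops dominate if $p<8d-2$, and the shortest dominate if $p>8d-2$. Over short loops, a persistent coefficient behaves much like a stationary one. The impossibility half of Theorem 2 shows that nothing else in the data improves the rate.

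**Remark 2.** For $d=1$, the random coefficient moves the conditional mean by an amount of order $\omega T$. A movement that vanishes asymptotically can be separated from nonlinearity only if $p\le3$. For $p\ge7$, movements of any order $o(T^{1/4})$ can be hidden, although they dwarf the disturbance.

**Remark 3.** Statement (b) concerns the least favorable $f$. It does not rule out a valid test with higher power at a particular $f$, such as a linear one. Also, the revisit test uses $d$ and the Gaussian law of $\Delta x_t$, and its marking probability $q$ is very small. It establishes the rates and is not proposed for samples of ordinary size.

## 4 Local-to-Unity Case

Predictors are usually modeled as
$$x_t=(I+C_x/T)x_{t-1}+\varepsilon_{x,t},\qquad x_0=0,\qquad \varepsilon_{x,t}\ \text{i.i.d. }N(0,\Omega), \tag{3}$$
with $C_x$ and $\Omega>0$ unknown. Writing $\gamma'\varepsilon_{x,t}$ in place of $\gamma'\Delta x_t$ in (1) only changes $f$ by a linear term.

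Let $\hat\Omega$ be $T^{-1}\sum_t\Delta x_t\Delta x_t'$ with its entries rounded to multiples of $T^{-1/2}$, following Le Cam's discretization device. Let $\hat G$ be its lower triangular Cholesky factor. We apply the revisit test to $(y_t,\hat G^{-1}x_t)$, and accept $\mathrm H_0$ if $\hat\Omega$ is not positive definite.

**Theorem 3.** *For every fixed $(C_x,\Omega)$, Theorems 1 and 2 remain true under (3), with the test modified in this way. The result for $d=1$ also holds when $s_t=(1+c_\beta/T)s_{t-1}+\varepsilon_{\beta,t}$, where $s_0=0$, $\varepsilon_{\beta,t}$ is i.i.d. $N(0,1)$, and $c_\beta$ is fixed and unknown.*

## 5 Conclusion

We determined how small a random coefficient can be detected when the null hypothesis allows a stable relation of unknown form. The rate for a stationary coefficient is unaffected. The rate for a persistent coefficient deteriorates with the number of predictors. For $p\ge4$, it equals the stationary rate as soon as $p>8d-2$. The large advantage of I(1) coefficients in linear models therefore depends on restricting either the functional form or the number of persistent variables.

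Long-memory coefficients with $0<d\le1/2$, unknown non-Gaussian innovations of the predictors, and tests with good constants are not treated here.

## References

Berger, N. and Y. Peres (2013). Detecting the trail of a random walker in a random scenery. *Electronic Journal of Probability* 18, no. 87.

Candès, E., Y. Fan, L. Janson and J. Lv (2018). Panning for gold: "model-X" knockoffs for high dimensional controlled variable selection. *Journal of the Royal Statistical Society B* 80, 551–577.

Carrasco, M. (2002). Misspecified structural change, threshold, and Markov-switching models. *Journal of Econometrics* 109, 239–273.

Choi, I. and P. Saikkonen (2010). Tests for nonlinear cointegration. *Econometric Theory* 26, 682–709.

Dvoretzky, A., P. Erdős and S. Kakutani (1950). Double points of paths of Brownian motion in $n$-space. *Acta Scientiarum Mathematicarum (Szeged)* 12, 75–81.

Fu, Z. and Y. Hong (2019). A model-free consistent test for structural change in regression possibly with endogeneity. *Journal of Econometrics* 211, 206–242.

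Georgiev, I., D. I. Harvey, S. J. Leybourne and A. M. R. Taylor (2018). Testing for parameter instability in predictive regression models. *Journal of Econometrics* 204, 101–118.

Granger, C. W. J. (2008). Non-linear models: where do we go next – time varying parameter models? *Studies in Nonlinear Dynamics and Econometrics* 12(3).

Ingster, Yu. I. and I. A. Suslina (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Karlsen, H. A. and D. Tjøstheim (2001). Nonparametric estimation in null recurrent time series. *Annals of Statistics* 29, 372–416.

Koop, G. and S. M. Potter (2001). Are apparent findings of nonlinearity due to structural instability in economic time series? *Econometrics Journal* 4, 37–55.

Lawler, G. F. and V. Limic (2010). *Random Walk: A Modern Introduction*. Cambridge University Press.

Nishi, M. (2023). Testing for stationary or persistent coefficient randomness in predictive regressions. arXiv:2309.04926.

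Nummelin, E. (1978). A splitting technique for Harris recurrent Markov chains. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* 43, 309–318.

Nyblom, J. (1989). Testing for the constancy of parameters over time. *Journal of the American Statistical Association* 84, 223–230.

Shepp, L. A. (1965). Distinguishing a sequence of random variables from a translate of itself. *Annals of Mathematical Statistics* 36, 1107–1112.

Vogt, M. (2015). Testing for structural change in time-varying nonparametric regression models. *Econometric Theory* 31, 811–859.

Wang, Q. and P. C. B. Phillips (2012). A specification test for nonlinear nonstationary models. *Annals of Statistics* 40, 727–758.

## Appendix A: Proofs of the Main Results

Positive constants $c,C$ may depend on $p,d,\rho,L$ and the smooth class. Further dependence is shown by a subscript. We read $\log u$ as $\max(1,\log u)$ in rates and bounds. Put $\tau=\omega\sqrt T$ and
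$$\Psi(m)=\sum_{a\le m}a^{1-p/2},\qquad G(m)=\sum_{a\le m}a^{-p/2},\qquad \phi(m)=\frac{m^{2-p/2}}{\Psi(m)},\qquad N(m)=\frac{\Psi(m)}{G(m)} .$$
With $M_n$ defined by Table 2, let
$$h_n=\begin{cases}M_n^{2H}N(M_n)&\text{if }p\le3\text{ or }p<8H+2,\\ \{nN(n)\log n\}^{1/2}&\text{if }p\ge4\text{ and }p=8H+2,\\ n^{1/2}&\text{if }p\ge4\text{ and }p>8H+2.\end{cases}\tag{A.1}$$
The rate in Table 1 is of order $(Th_T)^{-1/2}$. In every case, $h_m/\sqrt m\le Ch_n/\sqrt n$ for $m\le n$.

The first two lemmas concern a standard Brownian motion $B$ in $\mathbb R^p$. Let $\Gamma_k=B([k-1,k])$ and $W_k=1+\operatorname{diam}\Gamma_k$. An integer interval $I=\{k,\dots,l\}$ is a *loop* if $\operatorname{dist}(\Gamma_k,\Gamma_l)\le6\sqrt p$. Its length is $|I|=l-k+1$. Let $X_I=W_l^p1\{I\text{ is a loop}\}$, and let $\lambda_l$ be the length of the longest loop ending at $l$.

**Lemma A.1.**

*(i) $\mathrm EX_I\le C|I|^{-p/2}$. If $|I'|\le|I|$, then $\mathrm EX_IX_{I'}\le C\{|I'|(1+|I\triangle I'|)\}^{-p/2}$.*

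*(ii) For $M\ge1$, the probability that $\{1,\dots,n\}$ contains a loop longer than $M$ is at most $Cn\phi(M)/M$.*

*(iii) If $p=2$ and $l,m\le n$, then $\mathrm E[W_l^21\{\lambda_l\ge m\}]\le C\log(6n/m)/\log n$.*

**Proof.** (i) Condition on the increment paths of the end pieces of $I$ and $I'$, of which there are at most four. Let $R$ be $6\sqrt p$ plus the sum of their diameters. Over either interval, if it is a loop, the sum of the unit increments of $B$ has norm at most $R$.

All but at most four increments remain independent $N(0,I_p)$. The restriction on $I'$ therefore has conditional probability at most $CR^p|I'|^{-p/2}$. Given also the increments in $I'$, the restriction on $I$ has probability at most $CR^p(1+|I\setminus I'|)^{-p/2}$. Since $|I\setminus I'|\ge|I\triangle I'|/2$ and the diameters have all moments, both bounds follow.

(ii) We may assume $M<n$. The claim is trivial for $p\le3$. For $p\ge5$ it follows by summing the first bound in (i).

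Let $p=4$, assume without loss that $M$ is large, and put $r=\lfloor M/4\rfloor$. Split the possible starting points into stretches of length $r$. It then suffices to show that $B([4r,\infty))$ comes within $6\sqrt p$ of $B([0,r])$ with probability at most $C/\log r$.

The variable $\Lambda_k=\sum_{i\le r}i^{-2}|B(k+i)-B(k)|^2$ is a nonnegative quadratic form in standard normal variables. Its mean is at most $4(1+\log r)$, and by Hardy's inequality its eigenvalues are at most $4$. Hence $\mathrm Ee^{\Lambda_k/16}\le e^{\mathrm E\Lambda_k/8}\le C\sqrt r$. As $W_k$ has Gaussian tails, with probability at least $1-1/r$ we have $\Lambda_k+W_k^2\le C\log r$ for all $k\le r$.

Let $U(z)=\sum_{u=1}^{2r}|z-B(u)|^{-2}$. On this event, if $z$ is within $6\sqrt p$ of $\Gamma_k$ for some $k\le r$, the Cauchy–Schwarz inequality gives
$$U(z)\ge\frac{(\sum_{i\le r}1/i)^2}{\sum_{i\le r}i^{-2}|z-B(k+i)|^2}\ge\frac{(\log r)^2}{CW_k^2+2\Lambda_k}\ge c\log r .$$
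The function $U$ is superharmonic in $\mathbb R^4$. Thus $U(B(t))$, $t\ge4r$, is a nonnegative supermartingale, with initial mean at most $C\sum_{u\le2r}(4r-u)^{-1}\le C$. The maximal inequality gives the claim.

(iii) The bound is trivial for $m\le2$. Otherwise let $\tilde B(u)=B(l-u)-B(l)$, continued as a Brownian motion beyond $u=l$, and condition on its path over $[0,1]$. If $\lambda_l\ge m$, then during $[m-1,n]$ it enters the disc of radius $R=W_l+6\sqrt2$ about the origin.

From any point of this disc, the expected time spent in it over the next $n$ units is at least $c\log n$. The expected time spent in it during $[m-1,2n]$ is at most
$$\int_{m-1}^{2n}\frac{R^2}{2(u-1)}\,du\le R^2\log(6n/m).$$
By the strong Markov property, the entrance probability is at most $CR^2\log(6n/m)/\log n$. Multiply by $W_l^2$ and take expectations. ∎

Fix a sufficiently large constant $C_0=C_0(p)$. A finite family of pairs of real times $(u,v)$ is *admissible* if its members can be assigned to loops in $\{1,\dots,n\}$ so that:

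- a member assigned to $\{k,\dots,l\}$ has $u\in[k-1,k]$ and $v\in[l-1,l]$;
- at most $C_0W_l^p$ members are assigned to loops ending at $l$.

The *covariance matrix* of the family is that of the increments $s_v-s_u$, given $B$, where $s$ is an independent fractional Brownian motion in continuous time.

**Lemma A.2.** *For all $n,K\ge1$, outside an event of probability at most $CK^{-1/2}$, the covariance matrix of every admissible family has Frobenius norm at most $Kh_n$.*

**Proof.** For $p\le2$, the norm is at most the trace, which is at most $C_0\sum_lW_l^p\lambda_l^{2H}$. For $p=1$ the mean of this sum is at most $Cn^{1+2H}$. For $p=2$, Lemma A.1(iii) bounds it by
$$Cn\sum_{m\le n}m^{2H-1}\frac{\log(6n/m)}{\log n}\le\frac{Cn^{1+2H}}{\log n}.$$
Markov's inequality settles both cases.

Let $p\ge3$. For integer intervals $I$ and $I'$, let $\kappa(I,I')$ be the largest absolute covariance of two increments whose endpoints lie in the respective end pieces. The squared norm is at most $C\sum_{I,I'}X_IX_{I'}\kappa(I,I')^2$.

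Fix $I=\{k,\dots,l\}$ of length $m$. We claim that
$$\sum_{I':|I'|\le m}\mathrm E[X_IX_{I'}]\,\kappa(I,I')^2\le Cm^{4H-p/2}\Psi(m).\tag{A.2}$$

First consider the intervals $I'$ with $a=|I\triangle I'|<m/2$. There are at most $4(a+1)$ of them for each $a$. They have $|I'|\ge m/2$ and $\kappa\le m^{2H}$. By Lemma A.1(i), their contribution obeys (A.2).

For the remaining intervals $I'=\{k',\dots,l'\}$, of length $m'$, we have $\mathrm EX_IX_{I'}\le C(mm')^{-p/2}$. Let $g$ be the distance from $[k'-1,l']$ to $[k-1,k]\cup[l-1,l]$. Recall that
$$2\operatorname{Cov}(s_v-s_u,s_{v'}-s_{u'})=|v-u'|^{2H}-|v-v'|^{2H}+|u-v'|^{2H}-|u-u'|^{2H}.\tag{A.3}$$
Since $2H\le1$, subadditivity and the mean value theorem give $\kappa\le Cm'(m'+g)^{2H-1}$. If $g>m$, the two intervals are a distance $g$ apart, and differentiating twice gives $\kappa\le mm'g^{2H-2}$.

For fixed $m'$, at most $2(m'+2)$ positions of $I'$ have $g=0$, and at most four have any given positive $g$. The sum of $\kappa^2$ over positions is therefore at most $Cm'^2\sum_{r=m'}^{2m}r^{4H-2}$. Finally,
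$$\sum_{m'\le m}m'^{\,2-p/2}\sum_{r=m'}^{2m}r^{4H-2}\le\sum_{r\le2m}r^{4H-1}\Psi(r)\le Cm^{4H}\Psi(m),$$
which proves (A.2).

Put $S(M)=\sum_{m\le M}m^{4H-p/2}\Psi(m)$. Evaluating this sum in each case of (A.1) gives $nS(M_n)\le Ch_n^2$, and also $S(AM)\le CA^2S(M)$ for $A\ge1$.

By Lemma A.1(ii), a loop longer than $AM_n$ exists with probability at most $C/A$. By (A.2), the part of the double sum that involves only lengths up to $AM_n$ has mean at most $CA^2h_n^2$. Take $A=\sqrt K$ and apply Markov's inequality. ∎

The next lemma allows us to use bounded priors, which avoids a logarithmic loss.

**Lemma A.3.** *Let $\zeta$ be a finite vector with independent coordinates, each of which is $N(0,1)$ or has density proportional to $(1-u^2)_+^4$. Let $Z\sim N(0,\Sigma)$ be independent of $\zeta$. The total variation distance between $\zeta$ and $\zeta+Z$ is at most $C\|\Sigma\|$, with $C$ an absolute constant.*

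**Proof.** Let $\pi=\prod_i\pi_i$ be the density of $\zeta$. Gaussian integration by parts gives
$$\frac{d}{d\theta}\mathrm E\,\pi(u-\sqrt\theta Z)=\tfrac12\,\mathrm E\sum_{i,j}\Sigma_{ij}\partial_{ij}\pi(u-\sqrt\theta Z).$$
Integrating over $\theta\in[0,1]$ and $u$, we bound the distance by
$$\mathrm E\Big|\sum_i\Sigma_{ii}\frac{\pi_i''}{\pi_i}(\zeta_i)+2\sum_{i<j}\Sigma_{ij}\frac{\pi_i'}{\pi_i}(\zeta_i)\frac{\pi_j'}{\pi_j}(\zeta_j)\Big| .$$
For both densities, $\pi_i'/\pi_i$ and $\pi_i''/\pi_i$ have mean zero and finite variance. The summands are therefore orthogonal, and the sum has $L^2$ norm at most $C\|\Sigma\|$. ∎

The remaining lemmas concern the test. An *$\ell$-window* is a run of $4\ell$ consecutive blocks. Its *starting value* is $x_{5i_0}$, where $i_0$ is its first block. It is *good* if it contains a matching of at least $c_1N(\ell)$ pairs, each joining its first quarter to its last quarter.

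**Lemma A.4.** *There is $c_1>0$ with the following property. Given the past, an $\ell$-window whose starting value has $|x_1|\ge\delta\sqrt T+1$ is good with probability at least $c_1\phi(\ell)$.*

**Proof.** Consider the cubes $Q$ whose center has first coordinate at least $\delta\sqrt T$ in absolute value. Let $n_Q$ and $n_Q'$ count the marked blocks with cube $Q$ in the first and last quarter. Put
$$V=\sum_Qn_Qn_Q',\qquad V_3=\sum_Qn_Qn_Q'(n_Q+n_Q').$$
When $V>0$, the inequality $\min(a,b)\ge ab/(a+b)$ and Cauchy–Schwarz show that there is a matching of size $\sum_Q\min(n_Q,n_Q')\ge V^2/V_3$.

Fix $i$ in the first quarter and $j$ in the last. By symmetry of the increments, $Q_i$ is one of the cubes considered with probability at least $1/2$. Block $i$ is then marked with probability $q$. Next, $x_{5j}\in Q_i$ with probability at least $c\ell^{-p/2}$, and block $j$ is marked with probability $q$. Thus $\mathrm EV\ge c\ell^{2-p/2}$.

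Embed $x_t=B(t)$. If $Q_i=Q_j$, then $\{i+1,\dots,j\}$ is a loop of $B(5\,\cdot)/\sqrt5$. Summing Lemma A.1(i) over two pairs, and then over two pairs with a common member, gives
$$\mathrm EV^2\le C\ell^{2-p/2}\Psi(\ell),\qquad \mathrm EV_3\le C\ell^{2-p/2}G(\ell).$$
Lemma A.1(ii) gives $\mathrm P(V>0)\le C\phi(\ell)$.

Let $d\tilde{\mathrm P}=(V/\mathrm EV)\,d\mathrm P$. These three bounds show, respectively, that each of the events
$$V>A\Psi(\ell),\qquad V_3>AG(\ell)V,\qquad V<\Psi(\ell)/A$$
has $\tilde{\mathrm P}$-probability at most $C/A$. For a large constant $A$, the event $F$ that none of them occurs has $\tilde{\mathrm P}(F)\ge1/2$. Hence $\mathrm P(F)\ge\mathrm EV/(2A\Psi(\ell))\ge c\phi(\ell)$. On $F$ we have $V^2/V_3\ge N(\ell)/A^2$. ∎

Let $E_\delta$ be the event that $|x_{1,t}|\ge\delta\sqrt T+1$ for all $t\in[(1-\delta)T,T]$. By continuity of Brownian paths, $\liminf_T\mathrm P(E_\delta)\to1$ as $\delta\to0$.

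**Lemma A.5.** *For the matching of Section 3 and fixed $\delta$,*
$$\lim_{b\downarrow0}\limsup_{T\to\infty}\mathrm P(E_\delta,\ \|w\|<bh_T)=0 .$$

**Proof.** Suppose $\ell\ge1/\delta$. By (A.3), any two pairs that join the outer quarters of one $\ell$-window have $w_{ab}\ge(10\ell)^{2H}-(5\ell)^{2H}$. So $k$ such pairs contribute at least $ck^2\ell^{4H}$ to $\|w\|^2$.

For $\ell\le c\delta T$, fill $[(1-\delta)T,T]$ with consecutive disjoint $\ell$-windows. By Lemma A.4, the number that are good or violate the starting condition stochastically dominates a binomial variable with success probability $c_1\phi(\ell)$. No window violates that condition on $E_\delta$. Chernoff's bound therefore gives
$$\mathrm P(E_\delta,\ \text{fewer than }\nu_\ell\text{ good windows})\le e^{-\nu_\ell/4},\qquad \nu_\ell=c\,\delta T\phi(\ell)/\ell .\tag{A.4}$$

In the first case of (A.1), take $\ell=\lfloor\epsilon M_T\rfloor$ with $\epsilon$ small. Then $\nu_\ell\ge c\delta/\epsilon$ for large $T$, and one good window gives $\|w\|\ge c_\epsilon h_T$. Letting $\epsilon\to0$ proves the claim.

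In the third case, take $\ell=\lceil1/\delta\rceil$. Then $\nu_\ell\ge c_\delta T$, and so $\|w\|^2\ge c_\delta T$.

In the second case $p\in\{4,5,6\}$. Use all scales $\ell\in[T^{1/8},T^{1/4}]$ that are powers of a large fixed integer $A$. Since $\nu_\ell\ge c_\delta\sqrt T$, the exceptional probabilities in (A.4) sum to $o(1)$. At each scale keep $\lceil\nu_\ell\rceil$ good windows, with $\lceil c_1N(\ell)\rceil$ pairs in each.

The number of pairs at scale $\ell$ is then $P_\ell\asymp\delta T\ell^{1-p/2}$. For large $A$, this implies $\sum_{\ell'>\ell}P_{\ell'}\le P_\ell/4$. Delete every pair that shares a block with a pair of larger scale. What remains is a matching, and it contains at least $P_\ell/2$ pairs of each scale. By Cauchy–Schwarz over windows, scale $\ell$ contributes at least
$$c\,\ell^{4H}P_\ell^2/\nu_\ell\ge c_\delta TN(T)$$
to $\|w\|^2$. There are at least $c\log T$ scales, so $\|w\|^2\ge c_\delta h_T^2$. ∎

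**Lemma A.6.** *Use the matching and weights of Section 2 under Assumption 2, or those of Section 3 under Assumption 3. If $\omega=0$, then $\mathrm E\mathrm R_T^2\le C\delta^{-4}$. If $\omega>0$ and the matching is nonempty, then*
$$\|w\|\mathrm R_T=\mu'w\mu-\sum_aw_{aa}(\mu_a^*)^2+\tau^2\|w\|^2\,O_p(r+r^2),\qquad r=(1+\tau^{-1})\|w\|^{-1/2},$$
*where $\mu_a=\tau(s_{5j+2}-s_{5i+2})$ and $\mu_a^*=\tau(s_{5i+4}-s_{5i+2})$. For fixed $\delta$, the $O_p$ bound holds given $\mathcal G$, uniformly in $T$, $\omega$ and $\vartheta\in\Theta_L$.*

**Proof.** Given $(\mathcal G,s)$, write $D=\mu+e$ and $D^*=\mu^*+e^*$. By Section 2.2, the vectors $(e_a,e_a^*)$ are independent and centered. Their fourth moments are at most $C(\Xi/\delta)^4$, where $\Xi=1+\omega\max_t|s_t|=O_p(1+\tau)$.

The variables $Y_j$ and $Y_i^*$ belong to the same cube, so their conditional laws differ only through the value of $\omega s_t$. Therefore
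$$|\operatorname{Var}e_a-\operatorname{Var}e_a^*|\le C\delta^{-2}\,\Xi\,\omega\,|s_{5j+2}-s_{5i+4}| .$$

The remainder in the statement equals
$$\Big\{2\mu'we-2\sum_aw_{aa}\mu_a^*e_a^*\Big\}+\Big\{e'we-\sum_aw_{aa}(e_a^*)^2\Big\}.$$
The second bracket has conditional standard deviation at most $C(\Xi/\delta)^2\|w\|$. When $\omega=0$ its mean is zero and the first bracket vanishes, which proves the first claim.

In general, the conditional mean of the second bracket is $O_p\big((1+\tau)\omega\sum_aw_{aa}^{3/2}\big)$. By Hölder's inequality,
$$\omega\sum_aw_{aa}^{3/2}\le\omega T^{1/4}\|w\|^{3/2}\le\tau\|w\|^{3/2}.$$

The first bracket is centered, with conditional variance at most $C(\Xi/\delta)^2\{|w\mu|^2+\sum_aw_{aa}^2(\mu_a^*)^2\}$. Given $\mathcal G$, the term in braces has mean at most $C\tau^2(\operatorname{tr}w^3+\|w\|^2)\le C\tau^2\|w\|^3$, because $\|w\|\ge1$. Collecting these bounds gives the expansion. ∎

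**Proof of Theorem 1.** *Attainability.* Fix $\delta$ and $K$. The marks are i.i.d., and consecutive marked blocks share a cube. On $E_\delta$, apart from an event of vanishing probability, the number $\nu=\|w\|^2$ of pairs is thus at least $c_\delta T$.

Given $\mathcal G$, the sum $\sum_a\{\mu_a^2-(\mu_a^*)^2\}$ has mean $2(\rho^2-\rho^5)\tau^2\nu>0$. Its variance is $O(\tau^4\nu)$, since $s$ is Gaussian with geometrically decaying correlations. If $\omega\ge a_TT^{-3/4}$, then $r\to0$ and $\tau^2\|w\|\to\infty$. Lemma A.6 gives, uniformly,
$$\limsup_T\mathrm P(\mathrm R_T\le K)\le\limsup_T\mathrm P(E_\delta^c).$$

The size is at most $C_L\delta^{-4}K^{-2}$. Take $L=k$ and $\delta=1/k$, and choose $K$ so that this bound is at most $1/k$. Letting $k=k_T\to\infty$ slowly enough proves (a).

*Impossibility.* Take $f=0$. Given $x$, the alternative adds to $v$ an independent Gaussian vector with covariances $\omega^2\sigma^{-2}x_{1,t-1}x_{1,u-1}\rho^{|t-u|}$. The norm of this matrix is at most $C\omega^2\sqrt T\max_t|x_t|^2=O_p(\omega^2T^{3/2})$. Lemma A.3 proves (b). ∎

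**Proof of Theorem 2.** *Attainability.* Given $\mathcal G$, we have $\mu\sim N(0,\tau^2w)$. Thus $X=\mu'w\mu/(\tau^2\|w\|^2)$ is a nonnegative Gaussian quadratic form with mean one. It satisfies $\mathrm Ee^{-\theta X}\le(1+2\theta)^{-1/2}$, and hence $\mathrm P(X\le u)\le\sqrt{eu}$.

Since $w_{aa}\ge\delta^{-2H}$, the mean of $\sum_aw_{aa}(\mu_a^*)^2$ is at most $2\tau^2\operatorname{tr}w\le2\delta^{2H}\tau^2\|w\|^2$. Take $u=2\delta^H$ and apply Markov's inequality to this second sum. With conditional probability at least $1-C\delta^{H/2}$,
$$\mu'w\mu-\sum_aw_{aa}(\mu_a^*)^2\ge\delta^H\tau^2\|w\|^2 .$$

If $\omega\ge a_T(Th_T)^{-1/2}$, Lemma A.5 shows that $r\to0$ and $\tau^2\|w\|\to\infty$ in probability on $E_\delta$. By Lemma A.6, uniformly,
$$\limsup_T\mathrm P(\mathrm R_T\le K)\le\limsup_T\mathrm P(E_\delta^c)+C\delta^{H/2}.$$
Statement (a) follows as in Theorem 1.

*Impossibility.* We construct a prior on $f$, independent of the predictors, that absorbs the random coefficient.

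*Step 1: the prior.* Choose a nonnegative $\psi\in C^\infty$, supported in $(-1,1)^p$, with $\sum_{k\in\mathbb Z^p}\psi(z-k)=1$. Put
$$\psi_{j,k}(z)=\psi(2^{-j}z-k),\qquad\chi_{j,k,k'}=\psi_{j,k}\psi_{j+1,k'} .$$
Let $J$ be the least integer with $4^J\ge T$, and fix $K\ge1$. Define
$$\beta(z)=\frac{\eta}{\sqrt T}\sum_{j=0}^J2^{3j/4}\sum_{k,k'}\xi_{j,k,k'}\chi_{j,k,k'}(z),\qquad f(z)=z_1\beta(z).$$
The sum runs over those $\chi_{j,k,k'}$ that are nonzero somewhere in $[-K\sqrt T,K\sqrt T]^p$. The $\xi$'s are independent with density proportional to $(1-u^2)_+^4$.

At each point, boundedly many terms of each level are nonzero. Hence $|\beta|\le C\eta$, and the derivatives of $\beta$ of orders $1,\dots,r_0$ are at most $C\eta T^{-1/2}\sum_j2^{-j/4}$. Also $|z_1|\le(K+4)\sqrt T$ on the support of $\beta$. For a small $\eta=\eta_K$, independent of $T$, the prior is therefore concentrated on $\Theta^\circ$.

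*Step 2: representation of the coefficient.* Condition on a path with $\max_t|x_t|\le K\sqrt T$. For $j\le J$, let $t(j,k)$ be the first date $t\le T$ with $\psi_{j,k}(x_{t-1})>0$, when there is one. Put $t(J+1,k)=0$. Call $(j,k,k')$ *active* if $\chi_{j,k,k'}(x_{t-1})>0$ for some $t\le T$.

Each level is a partition of unity, and $s_0=0$. Telescoping over $j$ therefore gives
$$s_t=\sum_k\psi_{0,k}(x_{t-1})\{s_t-s_{t(0,k)}\}+\sum_{\text{active}}\{s_{t(j,k)}-s_{t(j+1,k')}\}\chi_{j,k,k'}(x_{t-1}).$$

Under the null and the prior, $y$ is an affine function of $(v,\xi)$. By this identity, under the alternative and the same prior, $y$ is the same function of $(v,\xi)+Z$. The components of $Z$ are
$$Z_t=\frac{\omega x_{1,t-1}}{\sigma}\sum_k\psi_{0,k}(x_{t-1})\{s_t-s_{t(0,k)}\},\qquad Z_{j,k,k'}=\frac{\tau\{s_{t(j,k)}-s_{t(j+1,k')}\}}{\eta\,2^{3j/4}},$$
with $Z_{j,k,k'}=0$ for inactive triples. Given $x$, the vector $Z$ is centered Gaussian and independent of $(v,\xi)$.

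Let $\Sigma$ be its covariance matrix. Let $\Sigma_v$ and $\Sigma_j$ be the diagonal blocks for $v$ and for level $j$. Write $\Sigma=FF'$ and split $F'F$ into a sum over blocks of rows. Since $\|FF'\|=\|F'F\|$, we obtain
$$\|\Sigma\|\le\|\Sigma_v\|+\sum_{j=0}^J\|\Sigma_j\| .\tag{A.5}$$

*Step 3: bounding the blocks.* Embed $x_t=B(t)$. At level $j$, use the Brownian motion $B_j(u)=2^{-j}B(4^ju)$ with horizon $n_j=\lceil T/4^j\rceil\le4T/4^j$. Date $t$ belongs to piece $l=\lceil t/4^j\rceil$, in the sense that both $t/4^j$ and $(t-1)/4^j$ lie in $[l-1,l]$.

For an active triple with $j<J$, the supports of $\psi_{j,k}$ and $\psi_{j+1,k'}$ meet. The regressors at the dates $t(j,k)$ and $t(j+1,k')$ are thus at most $6\sqrt p\,2^j$ apart. These two dates therefore belong to the end pieces of a loop of $B_j$. At level $J$, both rescaled dates lie in $[0,1]$, and we use the loop $\{1\}$.

If the loop ends at $l$, then $k$ lies within a bounded distance of $B_j([l-1,l])$, and each $k$ allows boundedly many $k'$. So at most $C_0W_l^p$ triples end at $l$, with $W_l$ computed from $B_j$. The rescaled pairs of dates, put in increasing order, are thus admissible for $B_j$. Reordering changes only signs, and leaves the norm unchanged.

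Likewise, the pairs $(t(0,k),t)$ with $\psi_{0,k}(x_{t-1})>0$ are admissible for $B_0$. The matrix that maps their increments to $(Z_t)$ has rows with disjoint supports, each of norm at most $K\tau/\sigma$. Its operator norm obeys the same bound.

Apply Lemma A.2 to each $B_j$, with $K2^{j/4}$ in place of $K$. Together with the event $\max_t|x_t|>K\sqrt T$, the exceptional events have total probability at most $CK^{-1/2}$. Outside them, $\|\Sigma_v\|\le C_K\tau^2h_T$.

Rescaling time multiplies covariances by $4^{2Hj}\le4^j$, and $h_{n_j}\le C2^{-j}h_T$. Hence
$$\|\Sigma_j\|\le\frac{\tau^2}{\eta^22^{3j/2}}\cdot4^j\cdot K2^{j/4}\cdot C2^{-j}h_T=C_K2^{-j/4}\tau^2h_T .$$
By (A.5), the event
$$A_K=\Big\{\max_t|x_t|\le K\sqrt T,\ \ \|\Sigma\|\le C_K\omega^2Th_T\Big\},$$
which depends only on $x$, has probability at least $1-CK^{-1/2}$.

*Step 4: conclusion.* By Lemma A.3, the prior average of $\mathrm E_{\vartheta,\omega}\varphi_T-\mathrm E_{\vartheta,0}\varphi_T$ is at most
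$$\mathrm P(A_K^c)+C_K\omega^2Th_T\tag{A.6}$$
for every test. Let $T\to\infty$ and then $K\to\infty$ to obtain (b). ∎

**Proof of Theorem 3.** Let $\Omega_T=\Omega+O(T^{-1/2})$ be deterministic. Let $\mathrm P$ be the law of $x$ under (3), and let $\mathrm Q$ be its law with parameters $(0,\Omega_T)$. Their Kullback–Leibler divergence is
$$\mathrm{KL}(\mathrm P\|\mathrm Q)=T\,\mathrm{KL}\big(N(0,\Omega)\|N(0,\Omega_T)\big)+\frac1{2T^2}\sum_t\mathrm E\big|\Omega_T^{-1/2}C_xx_{t-1}\big|^2=O(1).$$
The same calculation compares a near unit root coefficient with a random walk.

Bounded divergence implies contiguity: events whose $\mathrm Q$-probability vanishes also have vanishing $\mathrm P$-probability. This extends to the data, uniformly in $(\vartheta,\omega)$, because $y$ is the same function of $(x,s,v)$ under both laws.

*Attainability.* Let $G_T$ be the Cholesky factor of $\Omega_T$. Under $\mathrm Q$, the data $(y_t,G_T^{-1}x_t)$ satisfy Assumption 1, with $L$ and $\omega$ changed by factors bounded away from zero and infinity. Both errors of the test that uses $\Omega_T$ therefore vanish under $\mathrm Q$, and hence under $\mathrm P$.

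Since $\hat\Omega-\Omega=O_p(T^{-1/2})$, with probability arbitrarily close to one $\hat\Omega$ takes one of a bounded number of such deterministic values. A union bound proves (a).

*Impossibility.* The Cholesky transformation reduces the problem to $\Omega=I$, with another smooth class. The proof for Theorem 1 uses only $\max_t|x_t|=O_p(\sqrt T)$, which still holds.

For Theorem 2, (A.6) was derived conditionally on $x$ and remains valid. By contiguity, $\limsup_T\mathrm P(A_K^c)\to0$ as $K\to\infty$.

Finally, for a near unit root coefficient, the vector $(\Delta s_t)$ is the image of $(\varepsilon_{\beta,t})$ under a matrix of operator norm at most $1+|c_\beta|e^{|c_\beta|}$. Thus $\Sigma$ is at most a constant times its random walk counterpart in the positive semidefinite order, and the same holds for its Frobenius norm. So (A.6) holds in this case too, and (b) follows. ∎
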